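\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\bt}{\boldsymbol t}

\title{A Complete Criterion for Weight-Independent Unisolvence\\ in Polynomial Histopolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reconstruction of a polynomial of degree less than $N$ from its weighted integrals over $N$ nondegenerate subintervals of $[-1,1]$, which may overlap, contain one another or share endpoints. We determine all the families of intervals that are unisolvent for every integrable and almost everywhere positive weight. The connected components of the endpoint graph, read from left to right, form a word. We prove that a family has this property if and only if the graph is a forest and the word can be reduced to length one by three elementary rules. Once the endpoints are sorted, the test takes linear time. For any fixed weight, in particular for the constant and the Jacobi weights, the same condition characterizes the families that stay unisolvent when the endpoints are moved without changing their order and coincidences. For these families, the histopolant of a continuous function is an average of its Lagrange interpolants, which gives an error bound independent of the weight. For families with pairwise distinct endpoints, we put the criterion in geometric form and enumerate the configurations that satisfy it. Finally, when the number of intervals may exceed the dimension of the polynomial space, we show that deciding uniqueness for every weight is coNP-complete.

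\medskip
\noindent\textbf{Keywords} Histopolation $\cdot$ Unisolvence $\cdot$ Weighted approximation $\cdot$ Endpoint graph $\cdot$ Total positivity

\smallskip
\noindent\textbf{Mathematics Subject Classification} 65D05 $\cdot$ 41A05 $\cdot$ 05C50
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many measuring devices return the integral of a function over a region instead of its value at a point, and the regions of different measurements often overlap; see, e.g., \cite{Natterer}. In \emph{histopolation}, one looks for a polynomial that reproduces such data, and in \emph{weighted histopolation} the integrals are taken against a density. The basic question is unisolvence: do the integrals over $N$ given intervals determine a polynomial in $\Pi_{N-1}$, the space of polynomials of degree less than $N$? For point values, it is enough that the nodes be distinct. For intervals, two concentric ones already give a counterexample. Bruni Bruno and Serra-Capizzano \cite[Section~1]{BS} observe that no comparable rule is available for histopolation, and that even finding particular unisolvent classes is difficult.

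The known classes are of two kinds. Those of the first kind are defined by the order of the endpoints. They include intervals with disjoint interiors and intervals with a common left endpoint \cite{BE}. For $N$ intervals whose endpoints lie in a grid of only $N+1$ points, Guessab and Nudo \cite{GN} reduced unisolvence, for any weight, to the nonsingularity of an interval matrix. Guessab, Nudo and Serra-Capizzano \cite{GNS} then introduced the endpoint graph and proved that this matrix is nonsingular exactly when the graph is connected. The classes of the second kind, such as intervals of equal length \cite{BS} or of suitable equal angular length \cite{BE}, rely on metric relations and on a specific weight. A general family has up to $2N$ distinct endpoints. As soon as it has more than $N+1$, its endpoint graph is disconnected, its interval matrix is rectangular, and the criterion of \cite{GNS} no longer applies.

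In this paper, we find all the classes of the first kind. A \emph{weight} is a function in $L^1(-1,1)$ that is positive almost everywhere, and we call a family \emph{universally unisolvent} if it is unisolvent for every weight. We first prove that this is the same as being unisolvent for one fixed weight and for all positions of the endpoints with the given order and coincidences. Next, we assign a letter to each component of the endpoint graph and read the letters along $[-1,1]$. Our main result, Theorem~\ref{thm:main}, states that a family is universally unisolvent if and only if its endpoint graph is a forest and this word can be reduced to length one by the following operations: deleting a letter that occurs once; deleting the first letter if it equals the second or the third; replacing $aaa$ by $a$ or $abab$ by $ab$. Every other forest is unisolvent for almost all positions of the endpoints, but not for all, so that the order alone cannot decide its unisolvence. We also obtain a linear time test, an error bound independent of the weight, and a geometric description of the universally unisolvent families with distinct endpoints. Finally, we prove that the corresponding question for overdetermined families is coNP-complete.

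Our problem is the analogue for integral data of Schoenberg's problem of describing the order regular Birkhoff interpolation schemes \cite{Schoenberg}. There, the parity condition of Atkinson and Sharma \cite{AS} gives sufficiency but not necessity; see \cite{LJR}. The proofs use the primitive and the endpoint graph as in \cite{GNS}, a weighted form of a theorem of Davis \cite{Davis}, and the classical composition formula of total positivity \cite{Karlin}. We also borrow two ideas from the theory of matrices with nonnegative maximal minors. In the associated matroids, disjoint circuits and cocircuits do not cross, a fact that goes back to da Silva (see \cite{ARW}), and the graphic ones are direct sums of series-parallel matroids \cite{Bonin,QR}. We prove the versions of these facts that we need.

In Section~\ref{sec:signs}, we introduce the endpoint word and express uniqueness through a count of sign changes. Section~\ref{sec:criterion} contains the criterion, its proof and its first consequences. Section~\ref{sec:distinct} treats families with distinct endpoints, and Section~\ref{sec:over} treats overdetermined families.

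\section{Interval families and sign changes}
\label{sec:signs}

In this section, we show that uniqueness for every weight and uniqueness for every position of the endpoints are governed by the same integer.

Consider a grid and its elementary cells,
\[
-1=x_0<x_1<\cdots<x_K=1,
\qquad
e_j=[x_{j-1},x_j],\quad j=1,\ldots,K,
\]
and a family $\cS=\{s_1,\ldots,s_N\}$ of intervals
\[
s_i=[x_{\ell_i},x_{r_i}],\qquad 0\le \ell_i<r_i\le K .
\]
No relation between $K$ and $N$ is assumed, and a grid point need not be an endpoint. Hence every finite family of nondegenerate closed subintervals of $[-1,1]$ has this form. The integer $K$ and the pairs $(\ell_i,r_i)$ form the \emph{pattern} of $\cS$. A pattern can be placed on any grid with $K+1$ points.

Given a weight $\omega$, we say that $\cS$ \emph{determines} $\Pi_{n-1}$ if $p=0$ is the only $p\in\Pi_{n-1}$ such that
\begin{equation}
\label{eq:homogeneous}
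\int_{s_i}p(x)\omega(x)\,dx=0,\qquad i=1,\ldots,N.
\end{equation}
For $n=N$, we say that $\cS$ is \emph{unisolvent}.

\subsection{The endpoint word}

Following \cite{GNS}, we define the interval matrix $A_\cS\in\mathbb R^{N\times K}$ by $[A_\cS]_{ij}=1$ if $e_j\subseteq s_i$, and $[A_\cS]_{ij}=0$ otherwise. The endpoint graph $\mathcal G_\cS$ has vertices $0,\ldots,K$ and one edge $\{\ell_i,r_i\}$ for each $i$. A repeated interval counts as a cycle of length two.

We label the connected components of $\mathcal G_\cS$, including the isolated vertices, by distinct letters. If $w_j$ is the letter of the component containing $j$, then
\[
w_\cS=w_0w_1\cdots w_K
\]
is the \emph{endpoint word} of $\cS$. For any word $w=w_0\cdots w_K$ with $m$ distinct letters and any real function $u$ on its letters, we set
\[
\nu(w)=K+1-m,
\qquad
\bd(u)=\bigl(u(w_j)-u(w_{j-1})\bigr)_{j=1}^{K}.
\]
A vector lies in the kernel of $A_\cS$ exactly when its partial sums agree at the two ends of each edge of $\mathcal G_\cS$. Therefore, for $w=w_\cS$,
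\begin{equation}
\label{eq:kernel}
\ker A_\cS=\{\bd(u)\,:\,u\text{ is a real function on the letters}\},
\qquad
\operatorname{rank}A_\cS=\nu(w).
\end{equation}
We have $\nu(w_\cS)=N$ if and only if $\mathcal G_\cS$ is a forest. Otherwise, the rows of $A_\cS$, and hence the conditions \eqref{eq:homogeneous}, are linearly dependent, and $\cS$ is never unisolvent. Every word with $\nu(w)\ge1$ is the endpoint word of a forest, obtained by joining consecutive occurrences of each letter.

An \emph{expansion} of a real vector $\bd$ is a sequence of signs obtained by replacing each positive entry by $+$, each negative entry by $-$, and each zero entry by one of the pairs $+-$ and $-+$. Let $V(\bd)$ be the least number of sign changes in an expansion of $\bd$, with $V=0$ for the empty vector. We define the \emph{Rolle number} of $w$ by
\[
R(w)=\min_u V\bigl(\bd(u)\bigr).
\]

\subsection{Changing the weight and moving the grid}

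Davis \cite{Davis} proved that the successive extreme values of a real polynomial can be prescribed. We need the following weighted version of the existence statement.

\begin{lemma}
\label{lem:davis}
Let $\omega$ be a weight, let $k\ge0$, and let $v_0,\ldots,v_k>0$. There exist points $-1=y_0<y_1<\cdots<y_{k+1}=1$ and a polynomial $q$ of degree $k$, with zeros $y_1,\ldots,y_k$, such that
\[
\int_{y_i}^{y_{i+1}}|q(x)|\,\omega(x)\,dx=v_i,\qquad i=0,\ldots,k.
\]
\end{lemma}

\begin{proof}
By scaling, we may assume that $\sum_i v_i=1$. Let $\Sigma$ be the simplex of nonnegative vectors $\lambda=(\lambda_0,\ldots,\lambda_k)$ with sum one. For $\lambda\in\Sigma$, set
\[
y_i=-1+2\sum_{j<i}\lambda_j,
\qquad
q_\lambda(x)=\prod_{i=1}^k(x-y_i),
\qquad
\phi_i(\lambda)=\frac{\int_{y_i}^{y_{i+1}}|q_\lambda|\,\omega\,dx}{\int_{-1}^{1}|q_\lambda|\,\omega\,dx}.
\]
The functions $\phi_i$ are continuous, their sum is one, and $\phi_i(\lambda)=0$ if $\lambda_i=0$. Put $\eta_i=\max\{v_i-\phi_i,0\}$ and $\eta=\sum_i\eta_i$. By Brouwer's theorem, the map
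\[
\lambda\mapsto\left(\frac{\lambda_i+\eta_i(\lambda)}{1+\eta(\lambda)}\right)_{i=0}^k
\]
has a fixed point in $\Sigma$. At this point, $\eta\lambda_i=\eta_i$ for all $i$. If $\lambda_i=0$, then $\eta_i=v_i>0$, which is impossible. Thus all $\lambda_i$ are positive. If $\eta>0$, it follows that $v_i>\phi_i$ for all $i$, although both sides have sum one. Hence $\eta=0$. This gives $v_i\le\phi_i$, and therefore $v_i=\phi_i$, for all $i$. A multiple of $q_\lambda$ has the required properties.
\end{proof}

\begin{theorem}
\label{thm:rolle}
Let $\cS$ be a family on a given grid, let $\omega_0$ be a weight, and let $n\ge1$. The following are equivalent:
\begin{enumerate}
\item $R(w_\cS)\ge n$;
\item on the given grid, $\cS$ determines $\Pi_{n-1}$ for every weight;
\item on every grid, the pattern of $\cS$ determines $\Pi_{n-1}$ for the weight $\omega_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
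Take any grid and any weight, and let $p\neq0$ be a polynomial satisfying \eqref{eq:homogeneous}. The vector with entries $d_j=\int_{e_j}p\,\omega\,dx$ lies in $\ker A_\cS$, so it equals $\bd(u)$ for some $u$. If $d_j\ne0$, then $p$ has the sign of $d_j$ at some interior point of $e_j$. If $d_j=0$, then $p$ takes both signs in the interior of $e_j$. The signs of $p$ at suitable increasing points thus form an expansion of $\bd(u)$, and $p$ has at least $R(w_\cS)$ distinct zeros. Hence the first statement implies the other two.

Conversely, suppose that $k=R(w_\cS)<n$. Choose $u$ and an expansion of $\bd=\bd(u)$ with $k$ sign changes. On the given grid, bisect each cell $e_j$ with $d_j=0$. The resulting pieces correspond to the signs of the expansion. Let $F$ be a continuous function, linear on each piece, such that $F(x_j)=u(w_j)$ and such that the slopes have these signs. Then
\begin{equation}
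\label{eq:levels}
F(x_{\ell_i})=F(x_{r_i}),\qquad i=1,\ldots,N.
\end{equation}
Let $z_1<\cdots<z_k$ be the points at which the slope changes sign, and put $z_0=-1$, $z_{k+1}=1$.

Let $p(x)=\pm\prod_{i=1}^k(x-z_i)$, with the sign chosen so that $pF'>0$ in the interior of each piece. On each piece $J$, define $\omega$ to be the positive constant $\int_JF'\,dx\big/\int_Jp\,dx$. By \eqref{eq:levels}, the nonzero polynomial $p\in\Pi_{n-1}$ satisfies \eqref{eq:homogeneous}. Thus the second statement fails.

Now apply Lemma~\ref{lem:davis} to $\omega_0$ and $v_i=|F(z_{i+1})-F(z_i)|$. After replacing $q$ by $-q$ if necessary, the function
\[
G(x)=F(-1)+\int_{-1}^xq(t)\omega_0(t)\,dt
\]
satisfies $G(y_i)=F(z_i)$ for all $i$, and it is strictly monotone on each $[y_i,y_{i+1}]$. On $[z_i,z_{i+1}]$, define
\[
h=\bigl(G|_{[y_i,y_{i+1}]}\bigr)^{-1}\circ F .
\]
Then $h$ is an increasing homeomorphism of $[-1,1]$, and $G\circ h=F$. On the grid $h(x_0),\ldots,h(x_K)$, we obtain from \eqref{eq:levels}
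\[
\int_{h(x_{\ell_i})}^{h(x_{r_i})}q(x)\omega_0(x)\,dx=F(x_{r_i})-F(x_{\ell_i})=0,
\qquad i=1,\ldots,N.
\]
Thus the third statement fails as well.
\end{proof}

\subsection{The minors of the interval matrix}

We say that $A_\cS$ is \emph{sign consistent} if it has a nonzero $N\times N$ minor and no two of its $N\times N$ minors have opposite signs. Columns are always taken in increasing order. On the set $\mathcal T_N=\{\bt\,:\,-1<t_1<\cdots<t_N<1\}$, define
\[
\delta_\cS(\bt)=\det\bigl[\mathbf 1_{s_i}(t_j)\bigr]_{i,j=1}^N,
\qquad
\Delta(\bt)=\prod_{i<j}(t_j-t_i).
\]
Suppose that no $t_j$ is a grid point. Then $\delta_\cS(\bt)=0$ if two of the $t_j$ lie in one cell. Otherwise, $\delta_\cS(\bt)$ is the minor of $A_\cS$ whose columns are the occupied cells. For continuous functions $f_1,\ldots,f_N$, the composition formula of Andr\'eief (see \cite{Karlin}) reads
\begin{equation}
\label{eq:andreief}
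\det\left[\int_{s_i}f_k\,\omega\,dx\right]_{i,k=1}^N
=\int_{\mathcal T_N}\delta_\cS(\bt)\,\det\bigl[f_k(t_j)\bigr]_{j,k=1}^N\prod_{j=1}^N\omega(t_j)\,d\bt .
\end{equation}
For $f_k(x)=x^{k-1}$, we denote the matrix on the left by $M_\cS$. In this case, the determinant under the integral is $\Delta(\bt)>0$.

\begin{proposition}
\label{prop:minors}
The family $\cS$ is universally unisolvent if and only if $A_\cS$ is sign consistent.
\end{proposition}

\begin{proof}
If $A_\cS$ is sign consistent, then \eqref{eq:andreief} gives $\det M_\cS\ne0$ for every weight. Conversely, let $\omega$ take the constant value $\gamma_j>0$ in the interior of $e_j$. If $A_I$ denotes the submatrix of $A_\cS$ with column set $I$, then \eqref{eq:andreief} becomes
\[
\det M_\cS=\sum_{|I|=N}c_I\det (A_I)\prod_{j\in I}\gamma_j,
\]
where the numbers $c_I>0$ depend only on the grid. If $\cS$ is universally unisolvent, this polynomial has no zero in $(0,\infty)^K$. Hence some minor is nonzero, and the polynomial has a constant sign on this set. Letting $(\gamma_j)$ tend to the indicator vector of $I$, we see that $\det A_I$ either vanishes or has that sign.
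\end{proof}

\section{A complete unisolvence criterion}
\label{sec:criterion}

The Rolle number is a minimum over all orderings of the letters, and $A_\cS$ may have exponentially many minors. In this section, we replace both conditions by an explicit description.

A \emph{factor} of a word is a block of consecutive letters, and a \emph{single letter} is a letter that occurs exactly once. We consider the following reductions of a word of length at least two:
\begin{enumerate}
\item[(R1)] delete a single letter;
\item[(R2)] delete the letter in the first position, if it equals the letter in the second or in the third position;
\item[(R3)] replace a factor $aaa$ by $a$, or a factor $abab$ by $ab$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Let $\cS$ be a family of $N$ nondegenerate intervals, and let $\omega_0$ be any weight. The following are equivalent:
\begin{enumerate}
\item $\cS$ is unisolvent on $\Pi_{N-1}$ for every weight;
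\item the pattern of $\cS$ is unisolvent on $\Pi_{N-1}$ for the weight $\omega_0$ on every grid;
\item $A_\cS$ is sign consistent;
\item $\mathcal G_\cS$ is a forest, and $w_\cS$ can be reduced to a word of length one by \textup{(R1)--(R3)}.
\end{enumerate}
When these conditions hold, every maximal sequence of reductions of $w_\cS$ ends with a word of length one.
\end{theorem}

Before the proof, we apply the criterion to some families.

\begin{example}
\label{ex:families}
\leavevmode
\begin{itemize}
\item \emph{Known classes.} If $K=N$, then $\mathcal G_\cS$ is a forest exactly when it is connected, and the word $aa\cdots a$ is reduced by (R2). This is the criterion of \cite{GNS}. For intervals with disjoint interiors, once the single letters are deleted, the occurrences of each letter are consecutive, and (R1) and (R2) suffice.

\item \emph{A parity effect.} Let one interval contain $k\ge1$ adjacent intervals in its interior. The word is $ab^{k+1}a$. It reduces to length one if $k$ is even. If $k$ is odd, it reduces to $abba$, to which no rule applies. Thus the family is universally unisolvent if and only if $k$ is even.

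\item \emph{Sliding windows.} Let $s_i=[x_{i-1},x_{i-1+k}]$ for $i=1,\ldots,N$, with $K=N+k-1$. If $\min\{k,N\}\le2$, the word is reduced to length one by (R1) and (R2). Otherwise, after deleting the single letters, we get a periodic word whose period consists of $\min\{k,N\}\ge3$ distinct letters, and no rule applies. For $k=N=3$ and $\omega=1$, a singular placement is
\[
\left[-1,\tfrac12\right],\qquad
\left[-\tfrac{\sqrt3}{2},\tfrac{\sqrt3}{2}\right],\qquad
\left[-\tfrac12,1\right],
\]
since $4x^2-1$ has zero integral over each of these intervals. Hence the absence of nested pairs does not imply unisolvence.
\end{itemize}
\end{example}

\subsection{Invariance under the reductions}

We call a word $w$ \emph{regular} if $R(w)\ge\nu(w)$. A word of length one is regular. By \eqref{eq:kernel} and Theorem~\ref{thm:rolle},
\begin{equation}
\label{eq:regular}
\cS\text{ is universally unisolvent}
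\quad\Longleftrightarrow\quad
\mathcal G_\cS\text{ is a forest and }w_\cS\text{ is regular}.
\end{equation}

\begin{lemma}
\label{lem:invariance}
If $w'$ is obtained from $w$ by one reduction, then $w'$ is regular if and only if $w$ is regular. Moreover, every nonempty prefix of a regular word is regular.
\end{lemma}

\begin{proof}
The rules (R1), (R2) and (R3) decrease $\nu$ by $0$, $1$ and $2$, respectively. We show that they decrease $R$ by the same amounts. Throughout, we use the fact that deleting signs from a sequence does not increase the number of sign changes.

Consider (R1) at an interior position. Two adjacent entries of $\bd(u)$ are replaced by their sum. Every expansion of the two entries contains an expansion of their sum as a subsequence, so $R(w')\le R(w)$. Conversely, take a function $u$ and an expansion for $w'$. The value at the deleted letter is free. If the values at its two neighbours differ, we choose their mean, which only repeats a sign. If they are equal, we choose a larger or a smaller value, which reproduces the pair $+-$ or $-+$. Hence $R(w)\le R(w')$. At the first or last position, (R1) removes an entry whose sign can be chosen freely, and again $R(w)=R(w')$.

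The other two rules preserve the set of letters, so we may compare the two words for the same $u$. For (R2), we use
\[
V(0,\bd')=V(\bd')+1,
\qquad
V(-t,t,\bd')=V(t,\bd')+1.
\]
The first identity holds because the initial pair contains one sign change and can be chosen to end with the sign that follows it. The second is clear for $t\ne0$ and is a case of the first for $t=0$.

For (R3), we use
\[
V(\bd',0,0,\bd'')=V(\bd',\bd'')+2,
\qquad
V(\bd',t,-t,t,\bd'')=V(\bd',t,\bd'')+2 .
\]
Up to a global change of sign, an expansion of $(0,0)$ is ${+}{-}{-}{+}$ or ${+}{-}{+}{-}$. Replacing these blocks by $+$ and by ${+}{-}$, respectively, removes exactly two sign changes. This proves the inequality $\ge$ in the first identity. For the reverse inequality, we insert ${+}{-}{-}{+}$ or ${-}{+}{+}{-}$ so as to match a neighbouring sign, if there is one. The second identity is clear for $t\ne0$ and is a case of the first for $t=0$.

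Finally, let $w'$ be obtained by deleting the last position of a regular word $w$. If this position carries a single letter, we have applied (R1). Otherwise $\nu(w')=\nu(w)-1$, and the inequality $V(\bd',t)\le V(\bd')+1$ gives $R(w')\ge R(w)-1\ge\nu(w')$.
\end{proof}

It remains to prove that every regular word of length at least two admits a reduction. For this purpose, we introduce a second graph.

\subsection{The transition graph}

Graphs may have loops and parallel edges, and we identify a cycle with its set of edges. A \emph{bond} is a minimal nonempty edge cut. In a connected graph, a bond is the set of edges between two complementary nonempty vertex sets, called its \emph{sides}, each of which induces a connected subgraph. A graph with linearly ordered edges is \emph{noncrossing} if, for every cycle and every bond disjoint from it, there are no edges $j_1<j_2<j_3<j_4$ with $j_1,j_3$ in one of the two sets and $j_2,j_4$ in the other.

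The \emph{transition graph} $D_w$ of $w=w_0\cdots w_K$ has the letters of $w$ as vertices. Its edges are $1<2<\cdots<K$, and the edge $j$ joins $w_{j-1}$ and $w_j$. This graph is connected.

\begin{lemma}
\label{lem:parity}
Let $w$ be regular, let $C$ be a bond of $D_w$, and let $T$ be the union of spanning trees of its two sides. If $j<j'$ are consecutive elements of $C$, then the number of edges $i\notin T$ with $j<i<j'$ is even. Consequently, $D_w$ is noncrossing.
\end{lemma}

\begin{proof}
If $\nu(w)=0$, then $D_w$ is a path and there is nothing to prove. Otherwise, let $\cS$ be a family whose endpoint graph is a forest and whose endpoint word is $w$. It has $N=K+1-m$ intervals. By \eqref{eq:regular} and Proposition~\ref{prop:minors}, $A_\cS$ is sign consistent.

Since $T$ has $m-2$ edges, deleting the columns indexed by $T$ leaves an $N\times(N+1)$ matrix $A'$. A vector $\bd(u)$ vanishes on $T$ exactly when $u$ is constant on each side of $C$. Let $Y$ be one side, and let $\bd'$ be obtained from $\bd(\mathbf 1_Y)$ by deleting the entries indexed by $T$. By \eqref{eq:kernel}, $\bd'$ spans $\ker A'$. Hence $A'$ has rank $N$, and Cramer's rule gives
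\[
d'_k=c\,(-1)^k\det A'_{(k)},\qquad k=1,\ldots,N+1,
\]
where $c\ne0$ and $A'_{(k)}$ is $A'$ without its $k$-th column. Therefore, the nonzero numbers $(-1)^kd'_k$ all have the same sign. On the other hand, the nonzero entries of $\bd'$ correspond to the edges of $C$, and they alternate in sign, because the word alternately enters and leaves $Y$. Two consecutive nonzero entries are thus separated by an even number of zeros. This is the first assertion.

Suppose that a cycle $Z$ crosses a bond $C$ disjoint from it. Then there are consecutive elements $j<j'$ of $C$ and edges $z,z'\in Z$ such that $z$ lies between $j$ and $j'$, while $z'$ does not. The cycle lies in one side of $C$, so we can choose $T$ containing $Z\setminus\{z\}$. Replacing $z'$ by $z$ gives another union of spanning trees of the two sides. The two corresponding counts between $j$ and $j'$ differ by one, which contradicts the first assertion.
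\end{proof}

The next lemma uses three standard facts; see \cite{Oxley} for the first two and \cite[Section~7.3]{Diestel} for the third.
\begin{enumerate}
\item[(F1)] Let $D'$ be obtained from $D$ by deleting an edge set $P$ and contracting a disjoint edge set $Q$. Every cycle of $D'$ is $Z\setminus Q$ for a cycle $Z$ of $D$ disjoint from $P$. Every bond of $D'$ is $C\setminus P$ for a bond $C$ of $D$ disjoint from $Q$.
\item[(F2)] A cycle and a bond have an even number of common edges.
\item[(F3)] A simple graph with at least four vertices and no $K_4$ minor has two nonadjacent vertices of degree at most two. (Such a graph is a spanning subgraph of a graph built by pasting triangles along edges, for which the statement follows by induction.)
\end{enumerate}

\begin{lemma}
\label{lem:short}
A noncrossing graph with at least one edge has a cycle or a bond that consists of one edge or of two consecutive edges.
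\end{lemma}

\begin{proof}
By (F1), every minor of a noncrossing graph is noncrossing for the induced order. The complete graph $K_4$ is not noncrossing for any order. Indeed, the complement of each of its triangles is a bond, so each triangle would consist of three cyclically consecutive edges among the six. Two triangles share exactly one edge, so their initial edges would differ by $\pm2$ modulo $6$. This allows at most three triangles, whereas $K_4$ has four. Thus a noncrossing graph has no $K_4$ minor.

Call a cycle or a bond \emph{short} if it has at most two edges. We claim that, if a noncrossing graph has at least three edges and $e$ is one of them, then some short set avoids $e$. Suppose not. The edges other than $e$ then form a simple graph with at least two edges, so there is a nonisolated vertex that is not an end of $e$. Every such vertex has at least three neighbours, because the edges incident with it contain a bond. After removing loops, duplicate edges and isolated vertices, we obtain a simple graph with at least four vertices in which only the ends of $e$ can have degree at most two. This contradicts (F3) and proves the claim.

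Now let $D$ be the graph in the statement. It has a short set: this follows from the claim if there are at least three edges, and otherwise from the fact that every edge lies in a cycle or in a bond. Choose a short set $\{i,j\}$, $i\le j$, for which the set $J$ of edges strictly between $i$ and $j$ has the fewest elements. Assume that $J\ne\emptyset$. Let $D'$ be obtained from $D$ by deleting all the edges outside $J\cup\{i\}$ if $\{i,j\}$ is a cycle, and by contracting them otherwise.

Every cycle or bond of $D'$ contained in $J$ is a cycle or bond of $D$. To see this, suppose that $\{i,j\}$ is a cycle. The assertion is clear for cycles. By (F1), a bond $C'\subseteq J$ of $D'$ equals $C\cap(J\cup\{i\})$ for a bond $C$ of $D$. Since $i\notin C$, (F2) gives $j\notin C$. As $C$ meets $J$ and does not cross $\{i,j\}$, it is contained in $J$, so $C=C'$. In the other case, the same argument applies with cycles and bonds interchanged.

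If $|J|\ge2$, the claim, applied to $D'$ and $e=i$, gives a short set of $D$ inside $J$. This contradicts the choice of $\{i,j\}$. If $J=\{k\}$, then by the same choice $\{k\}$ is neither a cycle nor a bond of $D'$. Hence the two edges $i,k$ of $D'$ form both a cycle and a bond. By (F1), $\{i,k\}$ is a short set of $D$, which is again a contradiction.
\end{proof}

\subsection{Existence of a reduction}

We call a reduction \emph{proper} unless it is (R1) applied to the last position. This restriction makes an induction on prefixes possible.

\begin{proposition}
\label{prop:reduction}
Every regular word of length at least two admits a proper reduction.
\end{proposition}

\begin{proof}
Let $w$ be a shortest counterexample. Thus (R2) does not apply to $w$, there is no factor $aaa$ or $abab$, and only the last position can carry a single letter.

Let $w'\ne w$ be a prefix of length at least two. By Lemma~\ref{lem:invariance} and by minimality, $w'$ has a proper reduction. It is not (R2) or (R3), since these would also apply to $w$. Hence the following property holds.
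\begin{enumerate}
\item[(P)] Every prefix $w'\ne w$ of length at least two has a single letter which is not in the last position of $w'$ and which occurs in $w$ after $w'$.
\end{enumerate}

List the edges of $D_w$ that are not loops in increasing order. The list is nonempty, because $w_0\ne w_1$. Split it into maximal groups of consecutive edges with the same pair of ends, and call these groups \emph{bundles}. Keeping only the first edge of each bundle, we obtain a connected spanning subgraph of $D_w$ with no loops and no two consecutive parallel edges. It is noncrossing by Lemma~\ref{lem:parity} and (F1). By Lemma~\ref{lem:short}, it has a bond formed by one edge or by two consecutive edges. The bond $C$ of $D_w$ with the same sides is therefore one bundle or the union of two consecutive bundles.

All the edges between two consecutive elements of $C$ are loops. A loop belongs to no tree, so their number is even by Lemma~\ref{lem:parity}. Two consecutive loops would give a factor $aaa$, so this number is zero. Hence $C$ consists of $k$ consecutive edges of $D_w$. Each of its bundles has at most two edges, because there is no factor $abab$. Thus $1\le k\le4$, and we can write
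\[
w=p\,v_0v_1\cdots v_k\,q,
\]
where $p$ and $q$ are possibly empty words and the edges of $C$ are the steps from $v_{i-1}$ to $v_i$. Let $Y$ be the side containing $v_0$. All the letters of $p$ lie in $Y$, the letter $v_i$ lies in $Y$ exactly when $i$ is even, and all the letters of $q$ lie on the side of $v_k$.

\emph{The cases $k=2$ and $k=4$.} If $k=2$, only the position of $v_1$ carries a letter outside $Y$. If $k=4$, only the positions of $v_1$ and $v_3$ do. In the latter case, both bundles have two edges, so $v_0=v_2$, and then $v_1\ne v_3$ because there is no factor $abab$. In both cases, $v_1$ is a single letter that is not in the last position, a contradiction.

\emph{The case $k=1$.} No letter of the prefix $pv_0$ occurs after it. If $p$ is empty, then $v_0$ is a single letter. Otherwise, (P) fails for $pv_0$.

\emph{The case $k=3$.} After the prefix $pv_0$, only the position of $v_2$ carries a letter of $Y$. One of the bundles has two edges, so $v_0=v_2$ or $v_1=v_3$. Suppose that $v_0=v_2$. Then $p$ is nonempty, since (R2) does not apply. The only letter of $pv_0$ that occurs later is its last letter, which contradicts (P).

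Consequently,
\[
w=p\,c\,b\,a\,b\,q,\qquad a,c\in Y,\quad a\ne c,\quad b\notin Y .
\]
The word $p$ is nonempty, since otherwise $c$ would be a single letter. By (P), applied to $pc$, the letter $a$ occurs exactly once in $p$. The prefix $pcba$ is regular and has $b$ as a single letter. By Lemma~\ref{lem:invariance}, the shorter word $w^*=pca$ is regular, and so it has a proper reduction.

The word $w^*$ contains all the occurrences in $w$ of letters of $Y$. Hence a proper reduction of $w^*$ of type (R1) would also apply to $w$. The same is true of a reduction of type (R2) or (R3) that involves only positions of $pc$. Since $a\ne c$, the remaining possibilities are that $w^*=aca$ or that $w^*$ ends with $caca$. In the first case, $c$ is a single letter of $w$. In the second case,
\[
w=p'\,c\,a\,c\,b\,a\,b\,q,
\]
where $a$ does not occur in $p'$. If $p'$ is empty, then (R2) applies to $w$. Otherwise, the only letter of the prefix $p'c$ that occurs later is its last letter $c$, which contradicts (P). All the cases are thus impossible.
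\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first three statements are equivalent by Theorem~\ref{thm:rolle}, with $n=N$, and Proposition~\ref{prop:minors}. By Lemma~\ref{lem:invariance}, a word that can be reduced to length one is regular. Conversely, all the words obtained by reducing a regular word are regular, and by Proposition~\ref{prop:reduction} the process can stop only at length one. The theorem now follows from \eqref{eq:regular}.
\end{proof}

\subsection{Consequences of the criterion}

The patterns fall into three classes, which do not depend on the weight.

\begin{corollary}
\label{cor:trichotomy}
Fix a pattern of $N$ intervals and a weight $\omega$.
\begin{enumerate}
\item If $\mathcal G_\cS$ has a cycle, the pattern is unisolvent on no grid.
\item If $\mathcal G_\cS$ is a forest and $w_\cS$ reduces to length one, the pattern is unisolvent on every grid.
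\item In the remaining case, the grids on which unisolvence fails form a nonempty set of Lebesgue measure zero in the variables $x_1,\ldots,x_{K-1}$.
\end{enumerate}
Given the pattern, its class can be found in $O(N+K)$ operations.
\end{corollary}

\begin{proof}
Only the statements on the measure and on the cost remain to be proved. Let $\mathcal G_\cS$ be a forest. By \eqref{eq:kernel}, the row space of $A_\cS$ depends only on $w_\cS$. We may therefore assume that the intervals join the first occurrence of each letter to its later occurrences. Fix the grid points at the first occurrences. Each right endpoint now appears in exactly one row of $M_\cS$. If $x_K=1$ is a right endpoint, we take its row first; this row is nonzero. We then add the other rows one at a time. The previous rows are fewer than $N$, so the corresponding integrals all vanish for some nonzero $p\in\Pi_{N-1}$. The row of $[x_\ell,x]$ lies outside their span unless
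\[
\int_{x_\ell}^xp(t)\omega(t)\,dt=0 .
\]
As a function of $x$, this integral is strictly monotone between consecutive zeros of $p$, so it vanishes for finitely many $x$. By Fubini's theorem, $M_\cS$ is nonsingular for almost every grid.

A graph search detects cycles and computes $w_\cS$ in $O(N+K)$ operations. We store the word, and the occurrences of each letter, in doubly linked lists, and we keep a stack of positions at which a rule may apply. A reduction deletes at most two positions. It can create a new instance of a rule only within distance three of the deletion, or at the last remaining occurrence of a deleted letter. Each of the at most $K$ reductions therefore adds $O(1)$ work. By Theorem~\ref{thm:main}, no backtracking is needed.
\end{proof}

Next, we estimate the error. For $f\in C[-1,1]$, let $H_\cS f\in\Pi_{N-1}$ be the polynomial with the same weighted integrals as $f$ over $s_1,\ldots,s_N$. Let $L_{\bt}f$ be the Lagrange interpolant of $f$ at $t_1,\ldots,t_N$.

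\begin{corollary}
\label{cor:average}
Let $\cS$ be universally unisolvent and let $\omega$ be a weight. Then
\[
d\mu(\bt)=\frac{\delta_\cS(\bt)\,\Delta(\bt)}{\det M_\cS}\prod_{j=1}^N\omega(t_j)\,d\bt
\]
is a probability measure on $\mathcal T_N$, and $H_\cS f=\int L_{\bt}f\,d\mu(\bt)$ for all $f\in C[-1,1]$. If $f\in C^N[-1,1]$, then
\[
|f(x)-H_\cS f(x)|\le\frac{\|f^{(N)}\|_\infty}{N!}\prod_{i=1}^N\max_{t\in s_i}|x-t|,
\qquad x\in[-1,1].
\]
\end{corollary}

\begin{proof}
By \eqref{eq:andreief} and sign consistency, $\mu$ is a probability measure. Apply \eqref{eq:andreief} to the monomials, with $x^{k-1}$ replaced by $f$. By Cramer's rule, the left-hand side is $\det M_\cS$ times the coefficient of $x^{k-1}$ in $H_\cS f$. Likewise, the determinant under the integral is $\Delta(\bt)$ times the coefficient of $x^{k-1}$ in $L_{\bt}f$. This proves the representation. If $\delta_\cS(\bt)\ne0$, there is a permutation $\pi$ such that $t_{\pi(i)}\in s_i$ for all $i$. The bound follows by integrating the Lagrange remainder estimate with respect to $\mu$.
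\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:minors} uses only that $\det[f_k(t_j)]$ has a constant strict sign on $\mathcal T_N$. Therefore, for any $N$-dimensional Chebyshev space of continuous functions on $[-1,1]$, the families that are unisolvent for every weight are again those of Theorem~\ref{thm:main}.
\end{remark}

\section{Families with distinct endpoints}
\label{sec:distinct}

In this section, we assume that the $2N$ endpoints are pairwise distinct, and we state the criterion in terms of the intervals themselves. Two intervals are \emph{staggered} if they intersect and neither contains the other. A member of $\cS$ is \emph{inner} if it is contained in another member, and \emph{outer} otherwise.

\begin{theorem}
\label{thm:distinct}
A family with pairwise distinct endpoints is universally unisolvent if and only if the following two conditions hold:
\begin{enumerate}
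\item[(a)] no three outer intervals have a common point;
\item[(b)] each inner interval is staggered with exactly one member of the family, and this member is inner.
\end{enumerate}
\end{theorem}

\begin{proof}
The endpoint graph is a forest. After deleting the letters of the isolated vertices, every letter occurs exactly twice. The only reductions that can apply are then (R2) and the replacement of $abab$ by $ab$. When followed by (R1), they amount to the following moves:
\begin{enumerate}
\item[(M1)] remove the interval with the leftmost endpoint, if it contains at most one endpoint of the other intervals;
\item[(M2)] remove two staggered intervals whose union contains no endpoint of the other intervals.
\end{enumerate}
By Theorem~\ref{thm:main}, the family is universally unisolvent if and only if it can be emptied by these moves.

We first check that (a) and (b) hold before a move if and only if they hold after it. A removed interval contains no other member, so the remaining intervals keep their type. The interval removed by (M1) is outer and meets at most one other member. That member starts at the second endpoint from the left, so it is outer too. Hence the removed interval plays no role in (a) or (b). In (M2), any other member that meets one of the two intervals contains both. Thus they are staggered only with each other, and either both are inner, or both are outer and meet no other member. Again (a) and (b) are unaffected. Since the empty family satisfies (a) and (b), these conditions are necessary.

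For sufficiency, it remains to find a move in a nonempty family satisfying (a) and (b). Suppose that there is no inner interval. Then the leftmost interval contains no right endpoint of another member and, by (a), at most one left endpoint of another member. Hence (M1) applies.

Otherwise, choose staggered inner intervals $s,s'$ whose union is as short as possible. Suppose that a third member $\sigma$ has an endpoint in the union, say in $s$. It does not contain $s$ and, by (b), it is not staggered with $s$. Hence $\sigma\subset s$. Let $\sigma'$ be the inner interval staggered with $\sigma$. By (b), $\sigma'$ differs from $s$ and $s'$ and is not staggered with $s$. It meets $s$, and it does not contain $s$, since it does not contain $\sigma$. Thus $\sigma\cup\sigma'\subset s$, which contradicts the choice of $s,s'$. Hence (M2) applies.
\end{proof}

\begin{example}
The discrete sine configuration of \cite[Section~4]{GNS} consists of the cells
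\[
\bigl[\cos(\xi_i+\rho),\cos(\xi_i-\rho)\bigr],
\qquad \xi_i=\frac{i\pi}{N+1},\quad i=1,\ldots,N,\quad 0<\rho<\frac{\pi}{N+1}.
\]
It is shown there to be unisolvent for the constant weight. If $\rho\le\pi/(2N+2)$, the cells have disjoint interiors. For larger $\rho$, their endpoints are distinct, all of them are outer, and no three meet. Therefore, the configuration is unisolvent for every weight. In contrast, three distinct intervals of equal length with a common interior point violate (a). They are unisolvent for the constant weight \cite[Proposition~2.9]{BS}, but not for every weight.
\end{example}

Up to relabelling the intervals, there are $(2N-1)!!$ ways to pair $2N$ ordered endpoints. Let $g_N$ be the number of pairings that are universally unisolvent, with $g_0=1$.

\begin{corollary}
\label{cor:count}
Let $B=B(z)$ be the formal power series such that $B=1+z^2B^4$. Then
\[
\sum_{N\ge0}g_Nz^N=\frac{1-zB^2}{1-zB-zB^2}
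=1+z+2z^2+5z^3+13z^4+36z^5+\cdots.
\]
\end{corollary}

\begin{proof}
Consider first the pairings in which every interval is staggered with exactly one other. In a nonempty pairing of this kind, the leftmost interval and its partner determine three bounded gaps and one unbounded gap on the right. Every other interval lies in one of these four gaps, and each gap contains an arbitrary pairing of the same kind. Hence the generating function of these pairings is $B$.

By (a), the outer intervals of a universally unisolvent family form a sequence of disjoint chains, in each of which exactly the consecutive members intersect. The endpoints of a chain of $k$ intervals determine $2k-1$ bounded gaps. Condition (b) says that the inner intervals lie in these gaps and form in each of them a pairing counted by $B$. The generating function of a chain with its inner intervals is therefore
\[
C=\sum_{k\ge1}z^kB^{2k-1}=\frac{zB}{1-zB^2},
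\]
and that of the whole family is $1/(1-C)$.
\end{proof}

\section{Overdetermined families}
\label{sec:over}

In least squares reconstruction, one uses more intervals than the dimension of the polynomial space. Theorem~\ref{thm:rolle} still characterizes uniqueness for every weight. We now show that, unless $\mathrm P=\mathrm{NP}$, it has no efficient counterpart of the kind given by Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:hard}
The following problem is coNP-complete, even when the endpoint graph is a forest: given a pattern and an integer $n\ge1$, decide whether the pattern determines $\Pi_{n-1}$ for every weight.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rolle}, the question is whether $R(w_\cS)\ge n$. Grid points that are not endpoints may be discarded, since (R1) preserves $R$. The signs of the entries of $\bd(u)$ depend only on the relative order of the values of $u$. A negative answer is thus certified by a function $u$ with values in $\{1,\ldots,m\}$ and an expansion of $\bd(u)$. Hence the problem is in coNP.

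Consider a directed graph without loops, with arcs $(a_i,b_i)$, $i=1,\ldots,t$. Given a linear order of its vertices, call the arc $(a_i,b_i)$ \emph{backward} if $b_i$ precedes $a_i$. Let $\beta$ be the least possible number of backward arcs. Deciding whether $\beta\le k$ is the feedback arc set problem, which is NP-complete \cite{Karp}. We use the vertices as letters, add new distinct letters $c,c',g_i,h_i$, and form the word
\[
w=(c\,c'\,g_1g_1\,b_1a_1\,h_1h_1)\cdots(c\,c'\,g_tg_t\,b_ta_t\,h_th_t)\,c\,c'.
\]
We claim that
\begin{equation}
\label{eq:feedback}
R(w)=2t+2\beta .
\end{equation}

Let $u$ increase strictly along an optimal order of the vertices, and let $u(c)<u(c')$. Choose each $u(g_i)$ larger, and each $u(h_i)$ smaller, than all these values. Expand $g_ig_i$ as $+-$ and $h_ih_i$ as $-+$. From the $i$-th factor $cc'$ to the next one, the signs are
\[
+,\ +,\ +,\ -,\ -,\ \varepsilon_i,\ -,\ -,\ +,\ +,\ +,
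\]
where $\varepsilon_i$ is the sign of $u(a_i)-u(b_i)$. There are four sign changes if the $i$-th arc is backward, and two otherwise. Hence $R(w)\le2t+2\beta$.

Conversely, take any $u$ and any expansion of $\bd(u)$. After changing all signs if necessary, we have $u(c)\le u(c')$. Order the vertices so that $u$ is nondecreasing. Each factor $cc'$ contributes a sign $+$, and we mark one such sign for each factor. Each of the factors $g_ig_i$ and $h_ih_i$ contributes a sign $-$. Thus there are at least two sign changes between the $i$-th marked sign and the next. If the $i$-th arc is backward, then $u(b_i)\le u(a_i)$, so the factor $b_ia_i$ contributes a sign $+$, and there are at least four. This proves \eqref{eq:feedback}.

Joining consecutive occurrences of each letter gives, in polynomial time, a forest pattern with endpoint word $w$. By \eqref{eq:feedback} and Theorem~\ref{thm:rolle}, we have $\beta\le k$ if and only if this pattern fails to determine $\Pi_{2t+2k}$ for some weight.
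\end{proof}

\section{Conclusions and Future Work}

We have described all the families of $N$ intervals that are unisolvent on $\Pi_{N-1}$ for every weight. They are also the families whose unisolvence, for a fixed weight, follows from the order and coincidences of the endpoints. The connectedness criterion of \cite{GNS} is the case in which the endpoint word has only one distinct letter. In general, it is replaced by the absence of cycles together with three reduction rules, which can be checked in linear time. For overdetermined families, the corresponding decision problem is coNP-complete.

For a pattern in the third class of Corollary~\ref{cor:trichotomy}, our results do not say which grids are singular. Metric conditions that exclude these grids, beyond equal lengths and equal angular lengths, would be useful. We also do not know whether the problem of Theorem~\ref{thm:hard} can be solved in polynomial time when $N-n$ is bounded. A further question is the classification for trigonometric histopolation on arcs that cover the circle, where the primitive need not be periodic.

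\end{document}
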